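# Single-Trajectory Testing of Hidden Markov Models and State Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential models often have to be validated on a single trajectory in which the state is only partly visible. In this paper, we determine how long that trajectory must be, up to logarithmic factors and with no assumption on mixing, reversibility or the initial state. Models are compared by the exponential rate $\varepsilon$ at which their observed trajectories become distinguishable, which extends the spectral distance used for fully observed chains.

For hidden Markov models with $n$ states and $m$ symbols, we show that identity testing takes $\widetilde\Theta(n(n+m)/\varepsilon)$ observations. The same number suffices to estimate the model. For an $n$-state chain seen through a known abstraction under which $h$ states share their symbol with another state, the worst-case answer is $\widetilde\Theta(nh/\varepsilon)$ once $h$ exceeds a constant. The same rate governs testing whether the abstraction is a homomorphism. The upper bounds rest on a loop decomposition that turns an asymptotic rate into a finite-length guarantee. The lower bounds need only one hidden bit to be carried along the trajectory.

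## 1. Introduction

Learning in large dynamical systems usually proceeds through a compressed description of the state. Whether the compression comes from a sensor or from a chosen abstraction, different states may produce the same observation. Such states are said to be *aliased*. Before relying on a model of the system, one would like to check that it explains the observations, and that the abstraction has preserved the Markov property.

When the state is fully observed, Daskalakis et al. (2018) formulated the first question as a testing problem. Given a reference chain and one trajectory of an unknown chain, we must decide whether the two are equal or at distance at least $\varepsilon$. For symmetric chains, their work and that of Cherapanamjeri and Bartlett (2019) show that a trajectory nearly linear in the number of states is enough, although the transition matrix has quadratically many entries.

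These tests group transitions by the state they leave, which is impossible when that state is hidden. The distance also ceases to be the spectral radius of an explicit matrix, and it is no longer clear when its asymptotic value takes effect. To our knowledge, the sample complexity of the problem was open for hidden states. In particular, it was not known how much aliasing the advantage of testing over estimation can survive.

We answer this question up to logarithmic factors. Our contributions are:

1. **Finite-length separation.** Two hidden Markov models at distance $\varepsilon$ become distinguishable after $\widetilde O(N/\varepsilon)$ steps, where $N$ counts the pairs of states that can emit a common symbol (Theorem 4).
2. **Hidden Markov models.** Testing and estimation are possible with $\widetilde O(n(n+m)/\varepsilon)$ observations (Theorem 6).
3. **State abstractions.** With $h$ aliased states, $\widetilde O(n(h+1)/\varepsilon)$ observations suffice for identity testing (Theorem 9) and for testing whether the abstraction is a homomorphism (Theorem 10).
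4. **Lower bounds.** All three testing bounds are optimal up to logarithms. For identity testing, this holds for every abstraction with sufficiently many aliased states, provided no single symbol covers more than three quarters of them (Theorem 13).

Thus the cost of testing grows linearly with the number of aliased states. Hiding one bit of every state already raises it to the order $n^2/\varepsilon$.

Sections 2 and 3 cover earlier work and definitions. Section 4 treats general hidden Markov models, Section 5 treats abstractions, and Section 6 proves the lower bounds.

## 2. Related Work

**Testing Markov Chains.** Building on Kazakos (1978), Daskalakis et al. (2018) introduced the distance $1-\rho(\sqrt{P\circ Q})$, where $\rho$ is the spectral radius and the product and root are entrywise. For symmetric chains they proved an upper bound of $\widetilde O(n/\varepsilon)$ plus a hitting-time term, and a lower bound of $\Omega(n/\varepsilon)$. Cherapanamjeri and Bartlett (2019) obtained $\widetilde O(n/\varepsilon^4)$ with no hitting time. Fried and Wolfer (2022) and Wolfer and Watanabe (2023) treated reversible chains under conditions on their stationary distributions.

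Wolfer and Kontorovich (2020) and Chan et al. (2021) use a row-wise distance, for which the time needed to visit every state matters. A recent preprint (arXiv:2612.27428) addresses estimation of Markov chains without mixing assumptions. The tests cited here all observe the state.

**Hidden Markov Models.** The closest lower bound is due to Huang et al. (2018). They show that distinguishing a two-state hidden Markov model from independent uniform symbols takes $\Omega(m)$ observations. We determine the joint dependence on the states, the alphabet and the distance. Carrying a parity in the hidden state is a familiar device in computational lower bounds (Kearns et al., 1994; Mossel and Roch, 2006). We combine it with the second-moment method, as used by Paninski (2008).

**Universal Coding.** Likelihood bounds for finite-state sources have been used for order estimation (Ziv and Merhav, 1992), time-series testing (Ryabko and Astola, 2006), and prediction without mixing (Han et al., 2024). Our likelihood tests follow this tradition, and our union bounds over discretized models follow Barron and Cover (1991). These tools control false alarms and finite-length divergences. Power at a prescribed asymptotic distance requires the additional estimate of Theorem 4.

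**State Abstraction.** An abstraction is a homomorphism exactly when the chain is lumpable in the sense of Kemeny and Snell (1960). Ravindran and Barto (2001) developed the corresponding notion for decision processes. The uniform lift used below is the analogue for chains of their lifted policy.

## 3. Background

### 3.1 Hidden Markov Models

A *hidden Markov model* (HMM) $M$ consists of a transition matrix $P$ on a set $\mathcal S$ of $n$ states and emission distributions $O(s,\cdot)$ on an alphabet $\mathcal Y$ of size $m$. The states $X_1,X_2,\dots$ follow $P$. Given the states, the observations $W_t\sim O(X_t,\cdot)$ are independent.

For $w\in\mathcal Y^T$, we write $M_s(w)$ for the probability of observing $w$ when $X_1=s$. We put $M_*(w)=\max_s M_s(w)$.

### 3.2 State Abstractions and Homomorphisms

**Definition 1 (State Abstraction).** An *abstraction* is a surjection $f:\mathcal S\to\mathcal Y$. A state is *visible* if it is alone in its fiber, and *aliased* otherwise. We write $V$ for the set of visible states, which we identify with their symbols, and $h=n-|V|$ for the number of aliased states. The symbols outside $V$ are also called aliased.

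A chain $P$ observed through $f$ is the HMM with $W_t=f(X_t)$. We denote its likelihoods by $P_s(w)$ and $P_*(w)$.

**Definition 2 (Homomorphism).** The map $f$ is a *homomorphism* of $P$ if some transition matrix $K$ on $\mathcal Y$ satisfies
$$P(s,f^{-1}(y))=K(f(s),y)\qquad\text{for all }s\in\mathcal S,\ y\in\mathcal Y.$$
We write $\mathcal H$ for the set of such chains $P$.

For $P\in\mathcal H$, the observations form a Markov chain with matrix $K$. Conversely, every $K$ arises from its *lift*
$$K^\uparrow(s,s')=\frac{K(f(s),f(s'))}{|f^{-1}(f(s'))|}.$$

### 3.3 Distance and Testing Problems

The *affinity* of two distributions $p,q$ is $\sum_w\sqrt{p(w)q(w)}$. It is at most one, also when $p$ and $q$ have total mass less than one.

**Definition 3 (Distance).** For HMMs $M,M'$ on the same alphabet, let
$$\beta_T=\max_{s,s'}\sum_{w\in\mathcal Y^T}\sqrt{M_s(w)M'_{s'}(w)},
\qquad
\operatorname{Dist}(M,M')=1-\limsup_{T\to\infty}\beta_T^{1/T}.$$

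For fully observed chains $P,Q$, the number $\beta_T$ is the largest row sum of $(\sqrt{P\circ Q})^{T-1}$. Definition 3 then gives the distance of Daskalakis et al. (2018).

We study two problems.

- An *identity test* is given a reference model. It must accept when the unknown model equals the reference, and reject when their distance is at least $\varepsilon$.
- A *homomorphism test* must accept when $P\in\mathcal H$, and reject when $\operatorname{Dist}(P,Q)\ge\varepsilon$ for every $Q\in\mathcal H$.

A test sees $W_1,\dots,W_T$ and must err with probability at most $1/3$ from every initial state. The initial state is not revealed. In the abstraction setting $f$ is known. A majority vote over $O(\log(1/\delta))$ consecutive blocks reduces the error to $\delta$.

Throughout, $0<\varepsilon\le1$ and
$$\nu=\max(n,m),\qquad \Lambda=\log(20\nu T),\qquad \ell=\log(2\nu/\varepsilon).$$
Fix a constant $c$ and let $1\le d\le3\nu^2$. The condition $\varepsilon T\ge cd\Lambda$ can be met with $T=O(d\ell/\varepsilon)$. The condition $\varepsilon T\ge c(d\Lambda+n\Lambda^2)$ can be met with $T=O((d\ell+n\ell^2)/\varepsilon)$.

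To *round* a probability vector $v$ with at most $\nu$ entries, we round each entry up to a multiple of $1/(\nu T)$ and normalize. The result $v'$ satisfies
$$v\le(1+1/T)\,v'. \tag{1}$$
Rounding a list of vectors with at most $d$ entries in total has at most $(\nu T+1)^d\le e^{d\Lambda}$ possible outcomes.

## 4. Testing Hidden Markov Models

### 4.1 Finite-Length Separation

The distance describes a limit, so two distant models could initially look alike. We first bound how long this can last. Let $Z$ be the set of pairs $(s,s')$ with $O(s,y)O'(s',y)>0$ for some $y$, and let $N=|Z|$.

**Theorem 4 (Finite-Length Separation).** *If $\operatorname{Dist}(M,M')\ge\varepsilon$, then for every $T\ge1$,*
$$\beta_T\le\big(e(T+1)\big)^N e^{-\varepsilon T}.$$

*Proof.* For $z=(s,s')\in Z$ and $v\in\mathcal Y^L$, define
$$g_z(v)=M_s(W_{1:L}=v,\ X_{L+1}=s)\;M'_{s'}(W_{1:L}=v,\ X_{L+1}=s').$$
Put $B_L(z)=\sum_v\sqrt{g_z(v)}$, so that $B_0(z)=1$.

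We first bound these loops. By the Markov property, words $v^1,\dots,v^j$ of length $L\ge1$ satisfy
$$M_s(v^1\cdots v^j)\,M'_{s'}(v^1\cdots v^j)\ge\prod_{i=1}^j g_z(v^i).$$
Taking square roots and summing gives $B_L(z)^j\le\beta_{jL}$. Letting $j\to\infty$, we obtain
$$B_L(z)\le(1-\varepsilon)^L\le e^{-\varepsilon L}. \tag{2}$$

Now fix the two initial states and expand $M_s(w)M'_{s'}(w)$ as a sum over paths of pairs $z_1,\dots,z_T$. Only paths in $Z$ contribute.

Given such a path, set $t_0=0$. Let $u_i=z_{t_{i-1}+1}$, and let $t_i$ be the last time at which the path visits $u_i$. Stop when $t_j=T$. We call $(u_i,t_i)_{i\le j}$ the *skeleton* of the path. The pairs $u_i$ are distinct, so $j\le N$. A skeleton is determined by assigning $t_i$ to $u_i$ and zero to every other element of $Z$. There are therefore at most $(T+1)^N$ skeletons.

For $u=(s,s')$, write $o_u(y)=O(s,y)O'(s',y)$. We bound the transition factors between consecutive loops by one. The paths with a given skeleton then contribute at most
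$$\prod_{i=1}^j g_{u_i}(w_{t_{i-1}+1:t_i-1})\,o_{u_i}(w_{t_i}).$$
These factors depend on disjoint parts of $w$, and $\sum_y\sqrt{o_u(y)}\le1$. By (2), the sum over $w$ of the square root of this contribution is at most
$$\prod_{i=1}^j B_{t_i-t_{i-1}-1}(u_i)\le e^{-\varepsilon(T-j)}\le e^{N-\varepsilon T}.$$
Since the square root is subadditive, summing over skeletons proves the theorem. ∎

**Corollary 5 (Likelihood Separation).** *Let $M,M'$ have $n$ states and distance at least $\varepsilon$. If $N\le d$ and $\varepsilon T\ge4(d+1)\Lambda$, then for every $s$,*
$$M_s\big\{w:\ M_s(w)\le e^{\varepsilon T}M'_*(w)\big\}\le e^{-(d+1)\Lambda}.$$

*Proof.* On this event, $M_s(w)\le e^{\varepsilon T/2}\sqrt{M_s(w)M'_*(w)}$. Its probability is thus at most $ne^{\varepsilon T/2}\beta_T$. Both $n$ and $e(T+1)$ are at most $e^\Lambda$, so Theorem 4 bounds this by $e^{(d+1)\Lambda-\varepsilon T/2}$. ∎

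### 4.2 Testing and Estimation

**Theorem 6 (HMM Upper Bound).** *For HMMs with $n$ states and $m$ symbols, $T=O(n(n+m)\ell/\varepsilon)$ observations suffice for identity testing. They also suffice to output $\widehat M$ with $\operatorname{Dist}(M,\widehat M)<\varepsilon$ with probability at least $19/20$, where $M$ is the unknown model.*

*Proof.* Let $d=n(n+m)$, so that $N\le d$, and take $\varepsilon T\ge4(d+1)\Lambda$. Rounding all transition and emission rows produces a set $\mathcal N$ of at most $e^{d\Lambda}$ models. A path likelihood has at most $2T$ factors. Hence, by (1), some $R\in\mathcal N$ satisfies $M_s(w)\le e^2R_s(w)$ for all $s,w$.

Given the reference $M'$, reject when
$$\max_{R\in\mathcal N}R_*(w)>e^{(d+2)\Lambda}M'_*(w).$$
Under the reference, the rejection probability is at most
$$e^{-(d+2)\Lambda}\sum_{R\in\mathcal N}\sum_w R_*(w)\le ne^{-2\Lambda}\le1/20.$$
Under a distant model $M$, acceptance implies $M_s(w)\le e^{(d+3)\Lambda}M'_*(w)\le e^{\varepsilon T}M'_*(w)$. This has probability at most $1/20$ by Corollary 5.

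For estimation, let $\widehat M$ maximize $R_*(w)$ over $\mathcal N$. Then $M_s(w)\le e^2\widehat M_*(w)$. Apply Corollary 5 to each member of $\mathcal N$ at distance at least $\varepsilon$ from $M$. The probability of selecting any of them is at most $e^{-\Lambda}\le1/20$. ∎

## 5. Testing Through a State Abstraction

Theorem 6 pays for every entry of the transition matrix. We now show that only the entries involving aliased states need to be paid for in this way. In this section we fix $f$, so that $\nu=n$, and put
$$d=n(2h+1),\qquad \Theta=e^{(d+2)\Lambda}.$$
Two chains observed through $f$ have $N=\sum_y|f^{-1}(y)|^2\le n+h^2\le d$.

### 5.1 Factoring the Likelihood

A *visible law* of $P$ is a family $p=(p_x)_{x\in V}$ of distributions on $V$ such that $P(x,y)=P(x,V)p_x(y)$ for all $x,y\in V$. Where $P(x,V)=0$, the choice of $p_x$ is arbitrary.

Let $P^\circ$ be the matrix obtained from $P$ by replacing $P(x,y)$ with $P(x,V)$ for all $x,y\in V$. Define $P^\circ_s(w)$ and $P^\circ_*(w)$ by the same path sums as $P_s(w)$ and $P_*(w)$, with $P^\circ$ in place of $P$. Finally, let
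$$I(w)=\{t<T:\ w_t,w_{t+1}\in V\},
\qquad
p[w]=\prod_{t\in I(w)}p_{w_t}(w_{t+1}).$$
All state paths compatible with $w$ make the same transitions between visible states. Consequently,
$$P_s(w)=P^\circ_s(w)\,p[w]. \tag{3}$$

We control the first factor through the statistic $\Gamma(w)=\sup_R R^\circ_*(w)$, where $R$ ranges over all chains on $\mathcal S$.

**Lemma 7 (Aliased Factor).** *Fix any visible law $p$.*

1. *There is a set of at most $e^{d\Lambda}$ chains with visible law $p$ such that, for every chain $R$, some member $R'$ satisfies $R^\circ_s(w)\le e\,(R')^\circ_s(w)$ for all $s,w$.*
2. *If we only require this for $R\in\mathcal H$, the set can be chosen inside $\mathcal H$.*
3. *For every chain $Q$ and state $s$, we have $Q_s\{w:\Gamma(w)>\Theta Q^\circ_s(w)\}\le1/20$.*

*Proof.* The matrix $R^\circ$ is determined by the rows of the aliased states and by the vectors $\big(R(x,V),(R(x,u))_{u\notin V}\big)$ for $x\in V$. These are probability vectors with at most $n$ entries each. They have $hn+(n-h)(h+1)\le d$ entries in total. Round them, and complete the result to a chain using $p$. Inequality (1) gives the first statement.

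If $R\in\mathcal H$ has quotient $K$, then
$$R^\circ_s(w)=\mathbf 1\{f(s)=w_1\}\prod_{t<T}K^\circ(w_t,w_{t+1}),$$
where $K^\circ$ is defined using the same set $V$. Round the corresponding vectors of $K$, complete them using $p$, and take the lift. This proves the second statement.

For the third, let $q$ be a visible law of $Q$, and let $\mathcal N$ be the set given by the first statement for $q$. By (3), the probability in question is at most
$$\frac1\Theta\sum_w\Gamma(w)q[w]
\le\frac e\Theta\sum_{R'\in\mathcal N}\sum_wR'_*(w)
\le en\,e^{-2\Lambda}\le\frac1{20}.\qquad∎$$

### 5.2 Testing the Visible Transitions

The second factor in (3) can have order $n^2$ parameters. We test it by looking for an excess of repeated transitions.

Fix a reference visible law $q$ and let $\lambda=1/(72n)$. For $t\in I(w)$, write $(x,y)=(w_t,w_{t+1})$. Let $k_t$ be the number of earlier transitions from $x$ into $V$, and let $C_t$ be the number of these that went to $y$. Define
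$$e_t=\begin{cases}
+\infty,&q_x(y)=0,\\
1,&q_x(y)>0,\ k_t=0,\\
1-\lambda+\lambda\dfrac{C_t}{k_tq_x(y)},&\text{otherwise},
\end{cases}
\qquad
\mathcal E=\prod_{t\in I(w)}e_t.$$
We raise an *alarm* if $\mathcal E\ge20$, or if $q_{w_t}(w_{t+1})<e^{-\Lambda}$ for some $t\in I(w)$.

**Lemma 8 (Visible Factor).** *Let $W$ be generated, from any initial state, by a chain with visible law $p$.*

1. *If $p=q$, an alarm has probability at most $1/10$.*
2. *For every $p$, the probability that there is no alarm and $p[W]>e^{2305n\Lambda^2}q[W]$ is at most $1/7$.*

*Proof.* Write $I=I(W)$. Given the states up to time $t$ and the event $t\in I$, the next symbol has law $p_{W_t}$. All conditional means below refer to this conditioning.

If $p=q$, each $e_t$ has conditional mean at most one, so $\Pr(\mathcal E\ge20)\le1/20$. A transition with $q_x(y)<e^{-\Lambda}$ occurs with probability at most $Tne^{-\Lambda}=1/20$. This proves the first statement. We prove the second in three steps.

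*Step 1: a discrepancy for each row.* Fix $x\in V$ and omit it from the notation. On the support of $p$, put $r=\min(p/q,4)$, with $r=4$ where $q=0$. Define
$$\mu=\mathbb E_p[r-1],\qquad v=\mathbb E_p[(r-1)^2],\qquad \kappa=p\{y:p(y)>4q(y)\}.$$
We have $\mathbb E_p[1/r]\le1+\kappa/4$ and $r-1=(r-1)^2/r+1-1/r$. Therefore
$$\mu\ge\mathbb E_p\!\left[\frac{(r-1)^2}{r}\mathbf 1\{p\le4q\}\right]+2\kappa.$$
Since $r\le4$, it follows that
$$v\le\tfrac92\mu,\qquad 2\kappa\le\mu\le3. \tag{4}$$

*Step 2: a large total discrepancy raises an alarm.* Use the standard representation in which successive transitions from $x$ into $V$ read an i.i.d. sequence $Y_1,Y_2,\dots\sim p$. For $k\ge1$, let $\widehat p$ be the empirical distribution of its first $k$ entries, and put
$$R=\frac1k\sum_{i\le k}(r(Y_i)-1),
\qquad
\chi=\sum_{y:p(y)>0}\frac{(\widehat p(y)-p(y))^2}{p(y)}.$$
Then $\mathbb ER=\mu$, $\operatorname{Var}R\le v/k$, and $\mathbb E\chi\le n/k$.

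Suppose $W_t=x$ and $k_t=k$. We have $e_t\ge1+u(W_{t+1})$, where $u=\lambda(r\widehat p/p-1)\ge-1/2$. Moreover,
$$\mathbb E_p[u]=\lambda R,\qquad \mathbb E_p[u^2]\le\lambda^2(2v+32\chi).$$
For $u\ge-1/2$ we have $1/(1+u)\le1-u+2u^2$. The conditional mean of $1/e_t$ is thus at most
$$1-\lambda R+4\lambda^2v+64\lambda^2\chi
\le1-\frac{\lambda\mu}{4}+\xi_{x,k}, \tag{5}$$
where
$$\xi_{x,k}=\lambda(\mu/2-R)_++64\lambda^2\chi.$$
In (5) we used (4) and $\lambda\le1/72$ to get $4\lambda^2v\le\lambda\mu/4$.

If $\mu>0$, then $(\mu/2-R)_+\le(\mu-R)^2/(2\mu)$, which has mean at most $9/(4k)$. If $\mu=0$, then $R=0$ almost surely. In both cases $\mathbb E\xi_{x,k}\le4\lambda/k$. For $k=0$, the final bound in (5) holds with $\xi_{x,0}=\lambda$.

Now restore the row indices and set
$$S=\sum_{t\in I}\mu_{W_t},\qquad \Xi=\sum_{x\in V}\sum_{k=0}^{T}\xi_{x,k}.$$
The terms $\xi_{x,k}$ are nonnegative, and the trajectory uses each pair $(x,k)$ at most once. Hence $\Xi$ bounds the sum of the terms used, however the visits depend on earlier outcomes. Also,
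$$\mathbb E\Xi\le n\lambda(5+4\log T)\le\Lambda/18.$$
By (5), the product
$$\prod_{t\in I}e_t^{-1}\exp\big(\lambda\mu_{W_t}/4-\xi_{W_t,k_t}\big)$$
has mean at most one. Outside an event of probability $1/20+1/36$, this product is at most $20$ and $\Xi\le2\Lambda$. If in addition there is no alarm, then
$$S\le\frac4\lambda\big(\log\mathcal E+\Xi+\log20\big)\le1152\,n\Lambda. \tag{6}$$

*Step 3: the discrepancy controls the likelihood ratio.* Let $\psi_x=\min(\log(p_x/q_x),\Lambda)$. Where $p\le4q$, concavity gives $e^{\psi/\Lambda}\le1+(r-1)/\Lambda$. Elsewhere $e^{\psi/\Lambda}\le e\le3+(r-1)/\Lambda$. By (4),
$$\mathbb E_p[e^{\psi/\Lambda}]\le1+\mu/\Lambda+2\kappa\le e^{2\mu}.$$
The product of the factors $\exp(\psi_{W_t}(W_{t+1})/\Lambda-2\mu_{W_t})$ over $t\in I$ therefore has mean at most one. With probability at least $19/20$,
$$\sum_{t\in I}\psi_{W_t}(W_{t+1})\le\Lambda(2S+\log20).$$
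When there is no alarm, the truncation in $\psi$ is inactive, and the left side equals $\log(p[W]/q[W])$. By (6), it is at most $2305n\Lambda^2$. The exceptional events have total probability at most $1/10+1/36<1/7$. ∎

### 5.3 Identity and Homomorphism Tests

**Theorem 9 (Identity Testing).** *For every abstraction with $h$ aliased states and every reference chain $Q$, there is an identity test using*
$$T=O\big(n(h+\ell)\ell/\varepsilon\big)$$
*observations.*

*Proof.* Take $\varepsilon T\ge4(d+1)\Lambda+2305n\Lambda^2$, and let $q$ be a visible law of $Q$. Reject if there is an alarm or if $\Gamma(w)>\Theta Q^\circ_*(w)$. Under $Q$, Lemmas 7 and 8 bound the rejection probability by $3/20$.

Suppose $\operatorname{Dist}(P,Q)\ge\varepsilon$ and the test accepts. Outside an event of probability $1/7$, Lemma 8 and (3) give
$$P_s(w)\le\Gamma(w)\,p[w]
\le\Theta e^{2305n\Lambda^2}Q^\circ_*(w)\,q[w]
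\le e^{\varepsilon T}Q_*(w).$$
By Corollary 5, the acceptance probability is at most $1/7+1/20<1/3$. ∎

Membership in $\mathcal H$ places no restriction on the visible law. The second test can therefore ignore that factor.

**Theorem 10 (Homomorphism Testing).** *For every abstraction with $h$ aliased states, there is a homomorphism test using $T=O(n(h+1)\ell/\varepsilon)$ observations.*

*Proof.* Take $\varepsilon T\ge4(d+1)\Lambda$, and reject when
$$\Gamma(w)>\Theta\sup_{Q\in\mathcal H}Q^\circ_*(w).$$
If $P\in\mathcal H$, Lemma 7 bounds the rejection probability by $1/20$.

Suppose $P$ is at distance at least $\varepsilon$ from every member of $\mathcal H$. Let $p$ be a visible law of $P$, and let $\mathcal N\subseteq\mathcal H$ be the set given by Lemma 7 for this $p$. This set is used only in the analysis. On acceptance,
$$P^\circ_s(w)\le\Gamma(w)\le e\Theta\max_{R\in\mathcal N}R^\circ_*(w).$$
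Multiplying by $p[w]$ gives $P_s(w)\le e^{\varepsilon T}\max_{R\in\mathcal N}R_*(w)$. By Corollary 5 and a union bound, this has probability at most $e^{-\Lambda}\le1/20$. ∎

## 6. Lower Bounds

### 6.1 Carrying One Hidden Bit

Our hard models read an entry of one sign matrix, hold it in a hidden bit, and compare it with an entry of a second matrix. The observations reveal the positions of both entries, but only a noisy product of their values.

A *fan* is a rooted tree whose leaves have equal depth and whose vertices carry symbols, with different symbols on siblings. The symbols along the path between the root and a leaf identify that leaf. We will only use stars and complete binary trees, so choosing uniform children leads to a uniform leaf.

A *layout* consists of four fans $F_1,\dots,F_4$ and a possibly empty path called the *marker*. The leaves of the fans are indexed by
$$(x,\sigma)\in[a]\times\{\pm1\},\qquad i\in[b],\qquad j\in[b],\qquad(y,\tau)\in[a]\times\{\pm1\},$$
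respectively. Each vertex of $F_2$ and $F_3$ is realized by two states with the same symbol, distinguished by a bit $c\in\{\pm1\}$. Every other vertex is realized by one state. All these states are distinct. We call the root of $F_1$ *home*.

For $A,B\in\{\pm1\}^{a\times b}$ and $0\le\theta\le1$, the chain $P^\theta_{A,B}$ repeats the following round.

1. From home, descend to a uniform leaf $(x,\sigma)$ of $F_1$.
2. Jump to a uniform leaf $i$ of $F_2$, setting $c=\sigma A_{xi}$.
3. Keeping $c$ fixed, climb to the root of $F_2$, move to the root of $F_3$, and descend to a uniform leaf $j$.
4. Jump to the leaf $(y,\tau)$ of $F_4$ with probability $(1+\theta c\tau B_{yj})/(2a)$.
5. Climb to the root of $F_4$, traverse the marker, and return home.

States outside the layout move directly home. Let $L$ be the length of a round and put $D=ab$. The rounds are independent, and the outcome of each has law
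$$\pi^\theta_{A,B}(x,i,\sigma;y,j,\tau)=\frac{1+\theta\sigma\tau A_{xi}B_{yj}}{(2D)^2}. \tag{7}$$
The observed word is an injective function of this outcome, and this function does not depend on $A$, $B$ or $\theta$. Let $P^0$ denote the chain with $\theta=0$ and all entries of $A,B$ equal to one.

We call a layout *synchronized* if, for large $T$, the observations determine the times of the visits to home. For the rest of this subsection, assume $\varepsilon\le1/(16L)$ and set $\theta^2=16L\varepsilon$.

**Lemma 11 (Distance of the Alternatives).** *Every $P^\theta_{A,B}$ is at distance at least $\varepsilon$ from every member of $\mathcal H$. If the layout is synchronized, it is also at distance at least $\varepsilon$ from $P^0$.*

*Proof.* Put $\alpha=(\sqrt{1+\theta}+\sqrt{1-\theta})/2$ and $\gamma=(\sqrt{1+\theta}-\sqrt{1-\theta})/2$. View the square root of (7) as a matrix with rows $(x,i,\sigma)$ and columns $(y,j,\tau)$. Its entries are
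$$\frac{\alpha+\gamma(\sigma A_{xi})(\tau B_{yj})}{2D}.$$
The vectors $(\sigma A_{xi})$ and $(\tau B_{yj})$ are orthogonal to the constant vector. The operator norm of this matrix is therefore $\max(\alpha,\gamma)=\alpha$.

Let $K$ be any transition matrix on $\mathcal Y$. Split a round at the root of $F_2$, whose symbol is fixed. Given the home symbol, the probability under $K$ of the word of a round factors as $q_1(x,i,\sigma)\,q_2(y,j,\tau)$. Each factor sums to at most one, because different indices give different words of equal length. The affinity of one round is a bilinear form of the matrix above in $\sqrt{q_1}$ and $\sqrt{q_2}$, so it is at most $\alpha$.

From any initial state, $P^\theta_{A,B}$ reaches home at a deterministic time, within $L$ steps. The affinity factors over the complete rounds and the two remaining pieces, and each remaining piece contributes at most one. Hence $\beta_T\le\alpha^{T/L-3}$.

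For $P^0$, synchronization makes the affinity zero for large $T$ unless both chains visit home at the same times. In that case the same factorization applies, with uniform $q_1$ and $q_2$.

Finally, $\alpha^2=(1+\sqrt{1-\theta^2})/2\le1-\theta^2/4$. Since $\varepsilon\le1/2$, we get $\alpha^{1/L}\le e^{-2\varepsilon}\le1-\varepsilon$. ∎

**Lemma 12 (Indistinguishability).** *Suppose $D\ge4$ and $T<D/(64\varepsilon)$. Start all chains at home, and draw $A,B$ independently and uniformly. The resulting mixture of observation laws is within total variation distance $1/5$ of the law under $P^0$.*

*Proof.* The observations are a function of $J=\lceil T/L\rceil$ rounds, and
$$J\le\frac{D}{4\theta^2}+1\le\frac{D}{2\theta^2}.$$
Let $A',B'$ be independent copies of $A,B$. The inner products $U=\langle A,A'\rangle$ and $U'=\langle B,B'\rangle$ are independent sums of $D$ uniform signs. By (7), the $\chi^2$ divergence of the $J$-round mixture from the uniform law satisfies
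$$1+\chi^2=\mathbb E\left(1+\frac{\theta^2UU'}{D^2}\right)^J
\le\mathbb E\exp\left(\frac{J\theta^2UU'}{D^2}\right)
\le\mathbb E\exp\left(\frac{J^2\theta^4U^2}{2D^3}\right).$$
The last step uses $\mathbb Ee^{tU'}\le e^{t^2D/2}$.

For a standard Gaussian $G$ and $0\le\eta<1$, the same bound for $U$ gives
$$\mathbb Ee^{\eta U^2/(2D)}=\mathbb Ee^{GU\sqrt{\eta/D}}\le\mathbb Ee^{\eta G^2/2}=(1-\eta)^{-1/2}.$$
Taking $\eta=J^2\theta^4/D^2\le1/4$ yields $\chi^2\le2/\sqrt3-1$. The total variation distance is at most $\tfrac12\sqrt{\chi^2}<1/5$. ∎

### 6.2 Matching Lower Bounds

A test with both errors at most $1/3$ requires total variation distance at least $1/3$. It remains to fit a layout with large $D$ into each class of models.

**Theorem 13 (Lower Bounds).** *There are absolute constants $c_0>0$ and $n_0$ for which the following hold.*

1. *Let $f$ have $m$ symbols, of which $k\ge16$ are aliased, and let $\varepsilon\le1/128$. Homomorphism testing requires $T\ge c_0mk/\varepsilon$. So does identity testing for some reference in $\mathcal H$.*
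2. *Let $f$ have $h\ge n_0$ aliased states and no fiber larger than $3h/4$, and let $\varepsilon\le c_0/\log h$. For some reference, identity testing requires $T\ge c_0nh/\varepsilon$.*
3. *Let $n\ge n_0$, $m\ge2$ and $\varepsilon\le c_0/\log n$. For some reference, identity testing of HMMs with $n$ states and $m$ symbols requires $T\ge c_0n(n+m)/\varepsilon$.*

*Proof.* *Part 1.* Take four stars with $a=\lfloor m/8\rfloor$ and $b=\lfloor k/8\rfloor$, and no marker. Give distinct symbols to all vertices, using aliased symbols for $F_2$ and $F_3$. This is possible because
$$2(b+1)\le k,\qquad 2(b+1)+2(2a+1)\le3m/4+4\le m.$$
Here $L=8$ and $D\ge\max(4,mk/256)$.

From home, the observations under $P^0$ form a Markov chain. Indeed, the symbol identifies the vertex, and $c$ affects no observed transition. Let $K$ be the transition matrix of this chain, with unused symbols sent to the home symbol. Take $K^\uparrow\in\mathcal H$ as the null model. Lemmas 11 and 12 give both claims.

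*Part 2.* Color the aliased symbols $0$ and $1$ so that each color covers at least $h/8$ states. If some aliased fiber has at least $h/8$ states, give that fiber alone color $0$. Otherwise, add fibers to color $0$ until it first covers $h/8$ states. A fiber of size $r\ge2$ contains at least $r/3$ disjoint pairs. Each color thus supplies at least $h/24$ disjoint pairs of states with a common symbol.

Let $b$ be the largest power of two not exceeding $h/200$. Take $F_2,F_3$ to be complete binary trees with $b$ leaves, in which siblings have different colors. We choose the other two fans according to $h$.

- If $h\ge n/2$, take two more such trees, so that $a=b/2$.
- If $h<n/2$, take stars on visible states, with $a=\lfloor n/16\rfloor$. These use $4a+2\le n/2$ states.

In both cases $D=\Omega(nh)$. The binary trees use at most $4b\le h/50$ pairs of each color.

Let $L_0\le4(1+\log_2b)$ be the number of steps per round spent in the fans. The marker consists of $L_0$ states of color $0$ followed by one of color $1$. Enough states remain for it when $n_0$ is large.

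After the first complete round, a symbol of color $1$ is preceded by $L_0$ symbols of color $0$ exactly at the end of a marker. This is because any other symbol of color $1$ comes at most $L_0$ steps after such an end. The layout is therefore synchronized, and $L=2L_0+1=O(\log h)$. Lemmas 11 and 12 apply with reference $P^0$.

*Part 3.* Apply Part 2 to an abstraction with two fibers whose sizes differ by at most one. This gives $\Omega(n^2/\varepsilon)$, which suffices when $m\le n$.

Suppose $m>n$. Let $a=\lfloor m/8\rfloor$, and let $b$ be the largest power of two not exceeding $n/24$. Use two symbols as the colors for $F_2$, $F_3$ and the marker, as in Part 2. Give color $0$ to the roots of $F_1$ and $F_4$. Index $2a$ further, uncolored symbols by $[a]\times\{\pm1\}$. We replace the leaves of $F_1$ and $F_4$ by states with random emissions.

- From home, enter a uniform state $(i,c)$. It emits $(x,cA_{xi})$ with $x$ uniform, and moves to copy $c$ of leaf $i$ of $F_2$.
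- From copy $c$ of leaf $j$ of $F_3$, enter a new state $(j,c)$. It emits $(y,\tau)$ with probability $(1+\theta c\tau B_{yj})/(2a)$, and moves to the root of $F_4$.

This model has at most $12b+O(\log b)\le n$ states. Its rounds are independent with law (7), their words encode their outcomes injectively, and the marker synchronizes it. These are the only properties used in Lemma 12 and in the comparison with $P^0$ in Lemma 11. Since $D=\Omega(nm)$ and $L=O(\log n)$, the claim follows. ∎

### 6.3 Comparing the Upper and Lower Bounds

**Cost of Aliasing.** For every $32\le h\le n$, some abstraction has $h$ aliased states and fibers of size at most three. For such an abstraction $mk=\Omega(nh)$. Theorems 9, 10 and 13 then give the worst-case rate $\widetilde\Theta(nh/\varepsilon)$ for both testing problems, for all $\varepsilon\le1/128$. Part 2 of Theorem 13 extends the rate for identity testing to abstractions with large fibers. Some restriction on the largest fiber is necessary, since a constant abstraction makes all chains look identical.

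**Testing and Estimation.** For general HMMs, the lower bound for testing is within one logarithmic factor of the upper bound for estimation. The same holds for chains in which every symbol is shared by exactly two states. In these classes, testing has no polynomial advantage over estimation.

**Computation.** The statistic $\mathcal E$ can be computed in one pass over the data. The other statistics maximize hidden-state likelihoods, and we make no claim that this can be done in polynomial time.

## 7. Conclusion

We determined, up to logarithms, the trajectory length needed to test a hidden Markov model, to test a chain through a state abstraction, and to test whether that abstraction is a homomorphism. The guarantees hold from every initial state and need no mixing assumption. In the worst case, each parameter that involves an aliased state contributes order $1/\varepsilon$ observations, while all transitions between visible states together contribute only $\widetilde O(n/\varepsilon)$.

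The exact logarithmic factors remain open. So do the rates for individual abstractions outside the scope of Theorem 13, such as those in which one symbol covers nearly all the aliased states.
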